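# Can Reliability Drift Hide from Every Temperature?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate shift can change a classifier's accuracy and leave the distribution of its confidence intact. Rescaling the logits reorders the inputs, so a shift that is invisible at one temperature may be visible at another. We ask what a shift can still do if it must preserve the confidence distribution at every temperature. The answer depends on the number of classes. With at most three, the confidence distributions over any interval of temperatures determine the law of the sorted probability vector. The local rate of reliability drift then falls to the grouping variance left given that vector. With four or more classes, there are two mutually singular, absolutely continuous laws of the sorted probabilities whose confidence distributions agree at all temperatures. They yield a calibrated classifier whose entire fragility profile is attained by shifts that no temperature detects, although its correctness propensity is a function of its own output. No discrete example exists, and the construction goes through the complex zeros of the softmax normaliser. Equivalently, the separate laws of all $\ell_p$ norms of a random vector in $(0,1]^d$ always determine its law up to the order of the coordinates if and only if $d\le2$.

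## 1 Introduction

Softmax confidence depends on a temperature, and the predicted label does not. One pass over a dataset therefore gives a family of confidence histograms, one per temperature, all describing the same predictions. Liang et al. (2026) showed how far reliability can move under a covariate shift that fixes one of these histograms. The worst case at $\chi^2$ budget $\rho$, their *fragility profile*, starts out as $\sqrt{\rho\,G_P(s)}$, where $G_P(s)$ is the variance of the correctness propensity at confidence $s$. They also note, as a caveat to their experiments, that temperature scaling can reorder the inputs. This paper asks whether that caveat is a defence.

There is reason to expect so. The confidences of a single input at all temperatures determine its sorted probability vector. If the histograms did the same for a population, an undetected shift could exploit only those differences in correctness that the sorted probabilities do not show. But separate histograms do not record which value at one temperature goes with which value at another.

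This loss first matters at four classes (Table 1). With three classes, an interval of temperatures determines the law of the sorted probabilities (Theorem 1), although no finite grid does (Proposition 1). With four, two populations with no outputs in common can have the same histogram at every temperature (Theorem 2).

**Table 1.** Do the confidence distributions always determine the law of the sorted probabilities?

| classes | finitely many temperatures | an interval, or all temperatures |
|---|---|---|
| 2 | yes | yes |
| 3 | no | yes |
| 4 or more | no | no |

**Contributions.**

- Identifiability for three classes with no moment or smoothness assumption, and the resulting exact local law for drift (Theorem 1, Corollary 1).
- Non-identifiability for every larger number of classes (Theorem 2), which is the main result.
- A calibrated source on which monitoring all temperatures removes none of the fragility profile, at any confidence level or budget (Corollary 2).

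## 2 Setup

Fix a classifier with $K\ge2$ classes and finite logits. The *gap vector* $A=(A_1,\dots,A_{K-1})$ of an input $X$ lists, in increasing order, the amounts by which the other logits fall short of the largest. It carries the same information as the sorted probability vector. The confidence at temperature $T$ is

$$
S_T=\frac1{1+g_{1/T}(A)},\qquad g_t(a)=\sum_{j=1}^{K-1}e^{-ta_j},
$$

and we write $S=S_1$. With $u_j=e^{-a_j}$ we have $g_t(a)=\|u\|_t^t$, which gives the formulation by norms in the abstract.

Following Liang et al. (2026), let $\eta(X)$ be the probability that the prediction at $X$ is correct. For a source law $P$, put $\mu_P(s)=\mathbb E_P[\eta\mid S=s]$ and $G_P(s)=\operatorname{Var}_P(\eta\mid S=s)$. A *shift* is a law $Q$ with density $r(X)$ with respect to $P$. It has *budget* $\rho$ if $\mathbb E_P[(r-1)^2\mid S]\le\rho$. Statements about a level $s$ are meant for almost every $s$.

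**Invisible shifts.** Let $\mathcal T$ be a set of temperatures containing $1$. A shift is *$\mathcal T$-invisible* if $S_T$ has the same law under $P$ and $Q$ for each $T\in\mathcal T$. It then moves reliability by

$$
\Delta_r(s)=\mu_Q(s)-\mu_P(s)=\mathbb E_P[(r-1)\eta\mid S=s].
$$

The fragility profile $\mathcal F^\pm_s(\rho)$ is the largest value of $\pm\Delta_r(s)$ at budget $\rho$ when $\mathcal T=\{1\}$.

**Sweeps.** Call $\mathcal T$ a *sweep* if it has a limit point in $(0,\infty)$. All sweeps carry the same information.

**Lemma 1 (A sweep fixes every temperature).** *For any $K$, if two gap laws give $S_T$ the same law for each $T$ in a sweep, they do so for each $T>0$.* Proof in Appendix A.

## 3 What a sweep determines

With two classes, $S$ determines $A$ and there is nothing to prove. From three classes on, a finite grid leaves room for a shift.

**Proposition 1 (Finite grids).** *Let $K\ge3$ and let $\mathcal T$ be finite. Suppose $A$ has a density under $P$ that is bounded away from zero on an open set. Then there is a non-zero linear differential operator $L$ on an open subset, not depending on $\eta$, with the following property. Unless $L$ annihilates $a\mapsto\mathbb E_P[\eta\mid A=a]$ in the sense of distributions, some $\mathcal T$-invisible shift changes the accuracy at every budget $\rho>0$.*

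The proof is the classical elimination argument for superpositions (Appendix A). The order of $L$ grows with the grid, so the argument says nothing about a sweep. For three classes a sweep does close the gap.

**Theorem 1 (Three-class identifiability).** *Let $K\le3$. If two gap laws give $S_T$ the same law for each $T$ in a sweep, they are equal.* Proof in Appendix B.

Let $W=\eta-\mathbb E_P[\eta\mid A]$ and $H_P(s)=\mathbb E_P[W^2\mid S=s]\le G_P(s)$. Let $w_-(s)$ and $w_+(s)$ be the essential infimum and supremum of $W$ given $S=s$.

**Corollary 1 (Local law under a sweep).** *Let $K\le3$ and let $\mathcal T$ be a sweep. Every $\mathcal T$-invisible shift of budget $\rho$ satisfies $|\Delta_r(s)|\le\sqrt{\rho H_P(s)}$. For either sign, one such shift attains $\pm\sqrt{\rho H_P(s)}$ at all levels with $\rho\,w_\mp(s)^2\le H_P(s)$.*

*Proof.* By Theorem 1, invisibility is equivalent to $\mathbb E_P[r\mid A]=1$. Then $\Delta_r(s)=\mathbb E_P[(r-1)W\mid S=s]$, and Cauchy–Schwarz gives the bound. For attainment, take $r=1\pm\sqrt{\rho/H_P(S)}\,W$ at the stated levels where $H_P>0$, and $r=1$ elsewhere. ∎

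In particular, with three classes a sweep rules out all drift whenever $\eta$ is a function of the sorted probabilities.

## 4 A shift that no temperature sees

**Theorem 2 (Non-identifiability from four classes on).** *Let $K\ge4$. There are mutually singular, absolutely continuous gap laws $\nu_+$ and $\nu_-$ that give $S_T$ the same law for every $T>0$. Given $\varepsilon>0$ and a gap vector with three equal entries, both laws can be chosen to put mass at least $1-\varepsilon$ within distance $\varepsilon$ of that vector.* Proof in Appendices C–E.

**Corollary 2 (The whole profile survives).** *Let $K\ge4$. There is a source with $\mu_P(s)=s$ and $H_P\equiv0$ whose fragility profile is*

$$
\mathcal F^\pm_s(\rho)=\min\{\sqrt\rho,1\}\,\min\{s,1-s\}.
$$

*For each $\rho$ and each sign, a single shift that is invisible at every temperature attains this profile at all levels.*

*Proof.* Let $X=A$ have law $\frac12(\nu_++\nu_-)$, and let $\xi(A)=\pm1$ on disjoint sets carrying $\nu_\pm$. Theorem 2 says that $\mathbb E_P[\xi\mid S_T]=0$ for every $T$. Put $\eta=S+\xi\min\{S,1-S\}$, so that $\mu_P(s)=s$ and $H_P\equiv0$. Cauchy–Schwarz and the range of $\eta$ bound the profile by the stated value. The shift $r=1\pm\min\{\sqrt\rho,1\}\,\xi$ attains it. ∎

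For example, place both laws near the vector with all gaps equal to $\log(K-1)$. A shift of budget $1$ then takes the accuracy from about $\frac12$ to about $0$ without changing any confidence histogram.

**There is no discrete example.** For $a'\ne a$, the equation $g_t(a')=g_t(a)$ has finitely many real solutions $t$. By Fubini's theorem, $\Pr(A=a)=\Pr(g_t(A)=g_t(a))$ for almost every $t$. A sweep therefore determines all atoms, for every $K$.

**How the construction works.** For $K=4$, write the gaps as $a=e^x(1,\,1+\alpha,\,1+\alpha+\beta)$ with $\alpha,\beta>0$, and put

$$
Z_{\alpha,\beta}(t)=1+e^{-\alpha t}+e^{-(\alpha+\beta)t},\qquad V(t)=t-\log Z_{\alpha,\beta}(t).
$$

The function $V$ is an increasing bijection of $\mathbb R$. Let $U$ be its inverse. Since $g_t(a)=e^{-V(e^xt)}$, for $t>0$ and $v>-\log3$ we have

$$
g_t(a)\le e^{-v}\iff x-\log U(v)\ge-\log t. \tag{1}
$$

After a Fourier transform in $x$, we need a linear dependence among the functions $v\mapsto U(v)^{is}$ as $(\alpha,\beta)$ varies, for all $s$ in a small interval.

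At complex $v$, the function $U$ has a branch point $p$ near the first zero of $Z_{\alpha,\beta}$. With three gaps these points fill a planar region, whereas with two gaps they would fill only a curve. In potential theory, a charge inside a region can be cancelled, as seen from outside, by charges near the boundary. Proposition 2 in Appendix D proves the analogue for these branch points, up to finitely many linear conditions.

## 5 Related work

**Confidence monitors.** Target confidences are used to predict accuracy under shift (Guillory et al., 2021; Garg et al., 2022), and rescaled confidences to detect unfamiliar inputs (Liang, Li and Srikant, 2018). Guo et al. (2017) and Mattei and Loureiro (2026) study temperature scaling itself. The closest work is Liang et al. (2026), from which we take the shift model, the profile and the Cauchy–Schwarz argument of Corollary 1. Their shifts preserve one score distribution. The quantities $G_P$ and $H_P$ are grouping losses in the sense of Kull and Flach (2015) and Perez-Lebel et al. (2023).

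**Recovery from norms and projections.** A fixed vector or function is determined up to rearrangement by enough of its $p$-norms (Klun, 2020; Erdélyi, 2020; Melánová et al., 2021). There the norms are observed jointly, while we observe only the law of each. For linear projections, the corresponding question is answered by the Cramér–Wold theorem and its refinements (Bélisle et al., 1997; Cuesta-Albertos et al., 2007). We know of no earlier answer for norms or for softmax confidences. Proposition 1 uses an old idea from the theory of superpositions (see Vitushkin and Henkin, 1967), and we claim no novelty for it.

**Analytic tools.** Zeros of a partition function at complex temperature go back to Fisher (1965). Our model singularity is a branch of the Lambert function (Corless et al., 1996). Representing integrable holomorphic functions by kernels with exterior singularities follows Bers (1965) and Coifman and Rochberg (1980). The boundary step in Appendix D is Wiener's Tauberian argument.

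## 6 Limitations and conclusion

Our results concern exact equality of population distributions, and Theorem 1 comes with no stability estimate. The laws in Theorem 2 come from a compactness argument, so we have no formula for them. They have three nearly tied classes, and their logit gaps are unbounded, although all but an arbitrarily small mass lies in a small ball. We have not decided whether an example with bounded gaps exists. Corollary 2 is a statement about some sources, and we do not claim that trained networks produce them.

With three classes, watching every temperature is as informative as watching the whole sorted probability vector. With four or more, it can leave the worst-case drift exactly where one temperature left it.

## A Sweeps and finite grids (Lemma 1 and Proposition 1)

*Proof of Lemma 1.* Let $\nu$ be the difference of the two laws. Fix $z>0$ and put

$$
D(t)=\int g_t(a)^{z/t}\,d\nu=\int e^{-za_1}\Big(1+\sum_{j\ge2}e^{-t(a_j-a_1)}\Big)^{z/t}d\nu. \tag{2}
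$$

If $|\arg t|<\varepsilon$ and $b\ge0$, then $\operatorname{Re}e^{-tb}\ge-e^{-\pi/(2\tan\varepsilon)}$, because the real part is negative only when $b\,|\operatorname{Im}t|>\pi/2$. For small $\varepsilon$, the bracket therefore has real part at least $\frac12$ and modulus at most $K$. So the last integral is holomorphic in this sector. It vanishes at $t=1/T$ for $T$ in the sweep, hence everywhere. Taking $z=nt$ shows that the bounded variable $g_t(A)$ has the same moments under both laws. ∎

*Proof of Proposition 1.* Let $n=|\mathcal T|$ and $M=2n-1$. We look for $L=\sum_{|\gamma|\le M}c_\gamma(a)\partial^\gamma$ with $L(f\circ g_{1/T})=0$ for all smooth $f$ and all $T\in\mathcal T$. By the chain rule, it suffices to cancel the coefficients of $f,f',\dots,f^{(M)}$ for each $T$. This gives $n(M+1)$ homogeneous linear equations with smooth coefficients. There are at least $(M+1)(M+2)/2>n(M+1)$ unknowns. Near a point where the rank is maximal, the system has a smooth nowhere-zero solution.

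Let $f_A$ be the density of $A$, and let $\varphi$ be a small test function supported near that point. Then $r=1+L^*\varphi/f_A$ is a $\mathcal T$-invisible shift of budget $\rho$. It changes the accuracy by $\int\mathbb E_P[\eta\mid A=a]\,L^*\varphi(a)\,da$, which is non-zero for some $\varphi$ outside the stated exception. ∎

## B Proof of three-class identifiability (Theorem 1)

Let $K=3$, let $\nu$ be the difference of the two laws, and fix $z>0$. Let $m$ be the image of $e^{-za_1}\nu$ under $a\mapsto b=a_2-a_1$. By Lemma 1 and (2), $\int(1+e^{-tb})^w\,dm=0$ for all $t>0$, where $w=z/t$. Letting $t\to\infty$ shows that $m$ has total mass zero. Hence

$$
\int\frac{(1+e^{-tb})^w-1}{w}\,dm(b)=0. \tag{3}
$$

Letting $t\to\infty$ again gives $m(\{0\})=0$.

Put $I(t)=\int e^{-tb}dm$ and $J(t)=\int\log(1+e^{-tb})\,dm$. For $t_0\ge z$, write $\|f\|=\sup_{t\ge t_0}t|f(t)|$. For $t\ge t_0$, the integrands of (3) and of $J$ differ by at most $w$, so $\|J\|<\infty$.

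Let $\operatorname{mob}$ be the Möbius function. For $0\le u<1$,

$$
\sum_{n\ge1}\frac{\operatorname{mob}(n)}n\log(1+u^n)=u-u^2 .
$$

We have $|\sum_{n\le N}\operatorname{mob}(n)/n|\le1$ (Apostol, 1976, Theorem 3.13), so by Abel summation the partial sums above are bounded by $\log2$. Integrating gives $I(t)-I(2t)=\sum_n\operatorname{mob}(n)J(nt)/n$. Since $I(\infty)=0$, summing over $t,2t,4t,\dots$ gives

$$
\|I\|\le\tfrac{\pi^2}3\|J\|<\infty .
$$

Conversely, $J(t)=\sum_n(-1)^{n-1}I(nt)/n$. By the binomial series, (3) says that the same sum with the extra factors $\prod_{j<n}(1-w/j)$ is zero. These factors differ from $1$ by at most $w(1+\log n)$, so

$$
\|J\|\le\frac z{t_0}\,\|I\|\sum_n\frac{1+\log n}{n^2}.
$$

For large $t_0$ the two inequalities force $\|I\|=0$, and so $m=0$. This holds for every $z>0$, so uniqueness of Laplace transforms gives $\nu=0$. ∎

## C Continuation to complex temperatures

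Write $\lambda=\alpha+\beta$, $\theta=\alpha/\lambda$ and $Z_\theta(w)=1+e^{-\theta w}+e^{-w}$, so that $Z_{\alpha,\beta}(t)=Z_\theta(\lambda t)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### C.1 The first zero

**Lemma 2 (First zero).** *For $0<\theta<1$, the function $Z_\theta$ has exactly one zero $w_\theta$ with $0\le\operatorname{Im}w\le2\pi$. It is simple and lies in the open strip. Every other zero in the upper half-plane satisfies $\operatorname{Im}w>5|\operatorname{Re}w|$. The map $(\alpha,\beta)\mapsto\zeta=w_\theta/\lambda$ is a diffeomorphism of $(0,\infty)^2$ onto the sector $\operatorname{Im}\zeta>(\pi/\log2)\,|\operatorname{Re}\zeta|$.*

*Proof.* On the lines $\operatorname{Im}w=\pm2\pi$, and for large $|\operatorname{Re}w|$, we have $|e^{-\theta w}|<|1+e^{-w}|$. By Rouché's theorem, $Z_\theta$ has two zeros between these lines. They are not real, so they are conjugate.

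Suppose $w=x+iy$ with $y>2\pi$ and $x\ge y/5$. Then $|e^{-w}|<e^{-2\pi/5}<0.29$. If $\theta y\le2\pi/3$, then $|1+e^{-\theta w}|\ge\sqrt3/2$. Otherwise $|1+e^{-\theta w}|\ge1-e^{-2\pi/15}>0.34$. So $w$ is not a zero. The identity $Z_\theta(-w)=e^wZ_{1-\theta}(w)$ handles $x\le-y/5$.

Implicit differentiation gives $\partial_\theta\log w_\theta=-1/(\theta+e^{-(1-\theta)w_\theta})$. If this were real, both $e^{-(1-\theta)w_\theta}$ and $e^{\theta w_\theta}=-1-e^{-(1-\theta)w_\theta}$ would be real, forcing $\operatorname{Im}w_\theta\ge2\pi$. So $\arg w_\theta$ has a non-vanishing derivative. By Hurwitz's theorem, $w_\theta\to-\log2+i\pi$ as $\theta\to0$ and $w_\theta\to\log2+i\pi$ as $\theta\to1$. ∎

### C.2 The model singularity

Let $\mathbb S_\gamma=\{z\ne0:|\arg z+\pi/2|<\pi-\gamma\}$, the plane with an upward cone of half-angle $\gamma$ removed. Let $\omega(d)=\min\{1,\sqrt d\}$.

**Lemma 3 (Model singularity).** *There is a holomorphic $\Lambda$ on $\mathbb S_0$ with $e^\Lambda-1-\Lambda=z$. On each $\mathbb S_\gamma$ with $\gamma>0$, it satisfies $\Lambda\sim\sqrt{2z}$ at $0$, $\Lambda=\log z+o(1)$ at $\infty$, and $|\Lambda'(z)|\le C\omega(|z|)/|z|$. If $0<\chi<\pi$ and $\operatorname{Re}(e^{i\chi}z)>0$, then*

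$$
\Lambda'(z)=\int_0^{e^{i\chi}\infty}e^{-kz}\sigma(k)\,dk,\qquad\sigma(k)=\frac{k^ke^{-k}}{\Gamma(k+1)}. \tag{4}
$$

*Proof.* On the lower half-plane, $u\mapsto u-1-\log u$ has a derivative with negative imaginary part, so it is injective. Its boundary values have non-negative imaginary part, and it tends to infinity at $0$ and at $\infty$. Its image meets the lower half-plane and therefore contains it. There we define $\Lambda=\log u$.

The derivative $\Lambda'=1/(e^\Lambda-1)$ stays bounded along any compact path that avoids $2\pi i\mathbb Z$. So $\Lambda$ continues to the left and right half-planes, and hence to $\mathbb S_0$. The behaviour at $0$ follows by local inversion. The behaviour at $\infty$ follows by solving $\Lambda=\log(z+1+\Lambda)$ by contraction. Together they give the bound on $\Lambda'$.

By the Paley–Wiener theorem, $\Lambda'$ is a Laplace transform on the right half-plane. Substitute $u=e^\Lambda$ in the inversion integral and straighten the contour. This gives

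$$
\frac1{2\pi i}\int e^{kz}\Lambda'(z)\,dz=\frac{e^{-k}}{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{ku}u^{-k-1}\,du=\sigma(k).
$$

By Stirling's formula, $\sigma$ is bounded on closed subsectors of $|\arg k|<\pi$. Rotating the ray of integration gives (4). ∎

Put $\Psi_\delta(z)=\delta\Lambda'(\delta z)/\omega(\delta)$ for $0<\delta<\infty$, with the limits $\Psi_0(z)=(2z)^{-1/2}$ and $\Psi_\infty(z)=1/z$. Each $\Psi_\delta$ has a representation (4) whose density is smooth and **has no zeros** on the open ray. The densities are $\sigma(k/\delta)/\omega(\delta)$, $(2\pi k)^{-1/2}$ and $1$, respectively.

### C.3 A common domain

Let $\kappa=19/4$, so that $\pi/\log2<4.6<\kappa<5$, and let $\gamma_0=\arctan(1/\kappa)$. Fix a smooth, even, convex function $b$ with $b=1$ on $[-\frac15,\frac15]$ and $b(x)=\kappa|x|$ for $|x|\ge1$. For a large constant $y_0$, put

$$
\Omega=\{x+iy:|y|<y_0\,b(x/y_0)\},\qquad\Sigma=\{x+iy:y>y_0\,b(x/y_0)\}.
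$$

Since $b$ is $\kappa$-Lipschitz, $\Omega-p\subset\mathbb S_{\gamma_0}$ for every $p\in\Sigma$. Call $v\in\Omega$ *near* if it lies within $r_0/\lambda$ of $p$ or $\bar p$, and *far* otherwise. The small constant $r_0$ is fixed in the proof below.

**Lemma 4 (Continuation).** *For large $y_0$ there is a diffeomorphism $p\mapsto(\alpha,\beta)$ of $\Sigma$ onto an open set, with $\zeta=p+O(\log|p|)$ and $\lambda\asymp1/|p|$, such that $U_p=V^{-1}$ continues holomorphically from $\mathbb R$ to $\Omega$. Fix $p_*\in\Sigma$. Then $h_p=\log(U_p/U_{p_*})$ is holomorphic on $\Omega$ and has the following properties.*

*(i) Let $v\in\Omega$ and $d=\min\{|v-p|,\,|v-\bar p|,\,1+|v|\}$. Then $h_p$ extends to the disc of radius $cd$ about $v$. On that disc, $|h_p|\le1$ and*

$$
|h_p'|\le C\,\frac{\omega(d)}{|p|\,d}\quad(v\text{ near}),\qquad|h_p'|\le C\,\frac{e^{-c|v|/|p|}}{(1+|v|)^2}\quad(v\text{ far}).
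$$

*(ii) Suppose $p_n$ converges in $\mathbb C\cup\{\infty\}$, $\delta_n\to\delta\in[0,\infty]$ and $\delta_n/|p_n|\to0$. Then, locally uniformly on $\mathbb S_{\gamma_0}$,*

$$
\frac{p_n\delta_n}{\omega(\delta_n)}\,h_{p_n}'(p_n+\delta_nz)\to c_*\Psi_\delta(z),
$$

*where $c_*\ne0$ depends only on $\lim p_n$.*

*(iii) Suppose $\varrho_n\to\infty$ and $p_n/\varrho_n\to q$ with $\operatorname{Im}q>\kappa|\operatorname{Re}q|$. Let $(\alpha,\beta)$ be the pair whose first zero is $q$. Then, for $|\operatorname{Im}z|<\kappa|\operatorname{Re}z|$,*

$$
\varrho_n\,\partial_z^3\big[h_{p_n}(\varrho_nz)\big]\to\partial_z^3\big[z^{-1}\log Z_{\alpha,\beta}(z)\big].
$$

*Proof.* Restrict $\theta$ to the compact interval on which $\operatorname{Im}w_\theta\ge4.6\,|\operatorname{Re}w_\theta|$. All estimates are uniform there. The constants in Steps 1–3 do not depend on $y_0$.

Let $\mathcal D_\theta$ be the region $|y|<\max\{2\pi,5|x|\}$, slit vertically upward from $w_\theta$ and downward from $\bar w_\theta$. By Lemma 2, the real logarithm of $Z_\theta$ continues to $\mathcal D_\theta$. Near $w_\theta$,

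$$
\log Z_\theta(w)=\log(w-w_\theta)+B(w),
$$

where the argument lies in $(-3\pi/2,\pi/2)$. The function $B$ is holomorphic on a disc of fixed radius and smooth in $\theta$.

*Step 1 (the branch point).* Near $\zeta$ we have $V(t)=t-\log(t-\zeta)-\log\lambda-B(\lambda t)$. For small $\lambda$, the implicit function theorem gives a critical point $t_c=\zeta+\tau$, where $\tau=1+O(\lambda)$ is smooth in $(\lambda,\theta)$ up to $\lambda=0$. Define

$$
p=V(t_c)=\zeta+\tau-\log(\lambda\tau)-B(w_\theta+\lambda\tau).
$$

As a function of $\zeta$, the difference $p-\zeta$ is $O(\log|\zeta|)$ and has gradient $O(1/|\zeta|)$. For large $y_0$ and $p$ in the closure of $\Sigma$, contraction gives a unique $\zeta$ within $|p|^{1/2}$ of $p$, depending smoothly on $p$. With Lemma 2 this defines the diffeomorphism. Increasing $y_0$ makes $\lambda$ uniformly small.

*Step 2 (near points).* Substitute $t=\zeta+\tau u$. Then $V-p=u-1-\log u+E(u)$, where

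$$
E(u)=(\tau-1)(u-1)-B(w_\theta+\lambda\tau u)+B(w_\theta+\lambda\tau).
$$

Here $E(1)=E'(1)=0$, and $|E''|\le C\lambda^2$ for $|u|\le c/\lambda$.

Set $u=e^{\Lambda(z)}$ with $z\in\mathbb S_{\gamma_0/4}$ and $|z|<4r_0/\lambda$. Choose $r_0$ so small that $|u|\le c/\lambda$ and $r_0\le\frac1{10}\min_\theta\operatorname{Im}w_\theta$. Then $V-p=z+E(e^{\Lambda(z)})$, and the last term has derivative $uE'(u)/(u-1)=O(\lambda)$.

For $v-p\in\mathbb S_{\gamma_0/2}$ with $d=|v-p|<2r_0/\lambda$, contraction now solves $V=v$ with a holomorphic $z=(v-p)(1+O(\lambda))$. Put $U_p(v)=\zeta+\tau e^{\Lambda(z)}$. Then

$$
U_p-v=\log(\lambda\tau)+\Lambda(z)+B(\lambda U_p),\qquad U_p'=(1+\Lambda'(z))(1+O(\lambda)).
$$

Lemma 3 and Cauchy's estimate for $\Lambda''$ give

$$
|U_p-v|\le C+\big|\log(\lambda(1+d))\big|,\qquad U_p'=1+\Lambda'(v-p)+O\big(\lambda+\lambda\,\omega(d)/d\big). \tag{5}
$$

Near $\bar p$ we use complex conjugation.

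*Step 3 (far points).* We have $\lambda y_0\le\lambda\operatorname{Im}p\le y_1$ for a constant $y_1<2\pi$. Hence $\lambda\Omega$ lies in the region $|y|<y_1+\kappa(|x|-y_1/5)_+$. Because $\kappa<5$, each point $w$ of that region is at distance at least $c(1+|w|)$ from $\{|y|\ge\max(2\pi,5|x|)\}$.

If $v$ is far, then $\lambda v$ also stays away from the slits, because $v-p\in\mathbb S_{\gamma_0}$ and $\lambda p-w_\theta\to0$ as $\lambda\to0$. So $\mathcal D_\theta$ contains the disc of radius $c(1+\lambda|v|)$ about $\lambda v$.

For large $|w|$ in these discs, $\log Z_\theta(w)$ is $O(e^{-c|w|})$ on the right and $-w+O(e^{-c|w|})$ on the left. With compactness for bounded $w$, this gives $|(\log Z_\theta)'|\le C$ and $|\log Z_\theta(w)-\log3|\le C|w|$. For small $\lambda$, the map $t\mapsto v+\log Z_\theta(\lambda t)$ is therefore a contraction of the disc of radius $c(\lambda^{-1}+|v|)$ about $v$.

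Its fixed point $U_p(v)$ is holomorphic on a disc of comparable radius, and equals $V^{-1}(v)$ for real $v$. On the overlap, the solution of Step 2 lies in the same disc and uses the same branch of the logarithm. So the two definitions agree.

For bounded $\lambda|v|$, we have $U_p=v+O(1)$ and $U_p'=1+O(\lambda)$. For large $\lambda|v|$, the function $U_p$ on the right and the function $(1+\lambda)U_p$ on the left equal $v+O(e^{-c\lambda|v|})$. Hence, for large $|v|$,

$$
\big|U_p'/U_p-1/v\big|\le C|v|^{-2}e^{-c\lambda|v|}. \tag{6}
$$

*Step 4 (conclusions).* Steps 2 and 3 give $U_p(v)=(v+\log3)(1+o(1))$ uniformly as $y_0\to\infty$. Fix $y_0$ large. Then $h_p$ is holomorphic and $|h_p|\le1$. For the fixed point $p_*$, (6) decays exponentially in $|v|$. Now use

$$
\frac{U_p'}{U_p}-\frac1v=\frac{U_p'-1}{U_p}-\frac{U_p-v}{v\,U_p}.
$$

Part (i) follows from (5) and (6), with Cauchy's estimate for bounded far $v$.

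If $p_n\to\infty$, then $\lambda_n(1+\delta_n)\to0$, and the same identity with (5) gives (ii) with $c_*=1$. If $p_n$ has a finite limit, then $\delta=0$. The critical point is non-degenerate, so $U_p'(v)\sim(2V''(t_c)(v-p))^{-1/2}$ as $v\to p$, uniformly for bounded $p$. This gives (ii) with $c_*=p/(t_c\sqrt{V''(t_c)})$ evaluated at the limit.

For (iii), put $v=\varrho_nz$. Steps 2 and 3 show that $U_{p_n}(v)-v=\log Z_{\alpha_n,\beta_n}(U_{p_n}(v))$ is locally bounded in $z$. By Lemma 2, $\varrho_n(\alpha_n,\beta_n)\to(\alpha,\beta)$. Hence $\varrho_n\log(U_{p_n}(v)/v)\to z^{-1}\log Z_{\alpha,\beta}(z)$ locally uniformly. By (6), the derivatives of $\log(U_{p_*}(v)/v)$ contribute nothing in the limit. ∎

## D Cancelling interior branch points

Let $\mathcal B$ be the Banach space of holomorphic functions on $\Omega$ that are integrable for area. Let $\delta_p=\operatorname{dist}(p,\Omega)\le|p|$, and define

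$$
N(p)=|p|^2\,\frac{\omega(\delta_p)}{\delta_p}\ \ge\ |p|,\qquad k_{p,n}(v)=\frac{v^3}{N(p)}\,\partial_v^3\big(h_p(v)^n\big),\qquad k_p=k_{p,1}.
$$

Lemma 4(i) and Cauchy's estimate, applied to $nh_p^{n-1}h_p'$, give

$$
N(p)\,|k_{p,n}(v)|\le Cn\begin{cases}|p|^2\,\omega(d)\,d^{-3},&v\text{ near},\\[2pt](1+|v|)^{-1}e^{-c|v|/|p|},&v\text{ far}.\end{cases} \tag{7}
$$

The first expression integrates over $\{d\ge d_0\}$ to at most $C|p|^2\omega(d_0)/d_0$. The second integrates to at most $C|p|$. Thus $\|k_{p,n}\|\le Cn$, and $p\mapsto k_{p,n}$ is continuous into $\mathcal B$ by dominated convergence. For $m\in L^1(\Sigma)$, put $\mathcal Rm=\int_\Sigma m(p)\,k_p\,d^2p$.

**Proposition 2 (Finite codimension).** *For every closed disc $D\subset\Sigma$ there is a finite-dimensional subspace $\mathcal E\subset\mathcal B$ such that $\mathcal R\big(L^1(\Sigma\setminus D)\big)+\mathcal E=\mathcal B$.*

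*Proof.* Let $\mathcal E_n$ be the span of the first $n$ terms of a dense sequence in $\mathcal B$. An operator between Banach spaces is onto if its adjoint is bounded below. So if no $\mathcal E_n$ works, there are functionals $\Phi_n$ of norm $1$ that vanish on $\mathcal E_n$ and satisfy

$$
\sup_{p\in\Sigma\setminus D}|\Phi_n(k_p)|\to0. \tag{8}
$$

In particular, $\Phi_n\to0$ weak-$*$. By Hahn–Banach, write $\Phi_n(f)=\int_\Omega f\varphi_n$ with $|\varphi_n|\le1$, and extend $\varphi_n$ by zero. We pass to subsequences freely.

*Step 1 (localisation).* For $w\in\Omega$, let $e_w$ be the squared derivative of the normalised Riemann map from $\Omega$ to the unit disc that sends $w$ to $0$. Then $\|e_w\|=\pi$. An integrable holomorphic function on the disc satisfies

$$
f(z)=\frac3\pi\int f(w)\,\frac{(1-|w|^2)^2}{(1-\bar wz)^4}\,d^2w
$$

(Hedenmalm et al., 2000, Chapter 1), and the kernel here is the disc's own $e_w$. For a conformal map $\psi$, the correspondence $f\mapsto(f\circ\psi)\psi'^2$ is an isometry. It follows that $\|\Phi\|\le\frac3\pi\sup_w|\Phi(e_w)|$ for every functional $\Phi$ on $\mathcal B$. Choose $w_n$ with

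$$
|\Phi_n(e_{w_n})|\ge1. \tag{9}
$$

The map $w\mapsto e_w$ is norm-continuous and $\Phi_n\to0$ weak-$*$, so $w_n$ leaves every compact subset of $\Omega$. By symmetry, assume $\operatorname{Im}w_n\ge0$. Let $\delta_n=\operatorname{dist}(w_n,\partial\Omega)$.

In each case below we rescale $\Omega$, multiplying functions by the Jacobian so that $L^1$ norms are preserved. By Carathéodory's kernel theorem (Pommerenke, 1992, Theorem 1.8), the rescaled $e_{w_n}$ converge locally uniformly to the corresponding function $e$ of the limit domain. All these functions have norm $\pi$, so the convergence also holds in $L^1$. We contradict (9) by showing that the weak-$*$ limit of the rescaled $\varphi_n$ annihilates $e$.

*Step 2 (the case $\delta_n/|w_n|\to0$).* Let $q_n$ be a nearest point of the upper boundary, and use the coordinate $v=q_n+\delta_nz$. The boundary is smooth, and straight outside a bounded set. The rescaled domains therefore converge to a half-plane $\Pi=\{\operatorname{Re}(e^{i\chi}z)>0\}$ with $\gamma_0\le\chi\le\pi-\gamma_0$.

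We may assume that $\delta_n\to\delta\in[0,\infty]$, that $q_n$ converges in $\mathbb C\cup\{\infty\}$, and that $q_n/|q_n|$ converges. Let $\varphi$ and $\tilde\varphi$ be the weak-$*$ limits of $\varphi_n(v)$ and $\overline{\varphi_n(\bar v)}$ as functions of $z$.

Fix $q$ outside the closure of $\Pi$. For large $n$, the point $p_n=q_n+\delta_nq$ lies in $\Sigma\setminus D$, and $N(p_n)\asymp N_n:=|q_n|^2\omega(\delta_n)/\delta_n$. By Lemma 4(ii),

$$
\frac{N(p_n)}{N_n}\,\delta_n^2\,k_{p_n}(q_n+\delta_nz)\to c_0\,\Psi_\delta''(z-q),
$$

with $c_0\ne0$ independent of $q$. By (7), these functions are uniformly bounded on $|z|\le M$. Also by (7), for large $M$ their mass outside this disc and its mirror image is at most $CM^{-1/2}+C|q_n|/N_n$, and $|q_n|/N_n\to0$.

Since $k_p(\bar v)=\overline{k_p(v)}$, passing to the limit in (8) gives

$$
c_0F(q)+\overline{c_0\tilde F(q)}=0,\qquad F(q)=\int_\Pi\Psi_\delta''(z-q)\,\varphi(z)\,d^2z,
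$$

where $\tilde F$ is defined in the same way from $\tilde\varphi$. Both $F$ and $\tilde F$ are holomorphic, so both are constant. They tend to zero far from $\Pi$, so $F\equiv0$. This step uses the fact that the branch points fill an open set.

Rotate so that $\Pi=\{\operatorname{Re}z>0\}$. By Lemma 3, $\varphi$ annihilates all vertical translates of a function $\int_0^\infty e^{-kz}\psi(k)\,dk$ in $L^1(\Pi)$, where $\psi$ is smooth, integrable and zero-free. Averaging these translates against a Schwartz function multiplies $\psi$ by any chosen element of $C_c^\infty(0,\infty)$. Hence $\varphi$ annihilates the Laplace transform of every function in $C_c^\infty(0,\infty)$.

The function $e$ is a multiple of $(z-q_0)^{-4}$ with $\operatorname{Re}q_0<0$, which is the transform of $k^3e^{kq_0}/6$. Smooth cut-offs of this density converge to it in the Sobolev space $W^{3,1}$. Three integrations by parts bound the error in the transform by $o(1)(1+|z|)^{-3}$. Thus $\int_\Pi e\varphi=0$, contradicting (9).

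*Step 3 (the case $\delta_n\ge c|w_n|$).* Now $\varrho_n=|w_n|\to\infty$. In the coordinate $v=\varrho_nz$, the domain splits in the limit into the sector $\mathcal S=\{|y|<\kappa x\}$ and its reflection $-\mathcal S$. The function $e$ lives on one of them. Let $\varphi_\pm$ be the weak-$*$ limits of $\varphi_n(\pm\varrho_nz)$ on $\mathcal S$, and let $\Phi_\pm$ be the associated functionals.

Write $\mathcal LF=z^3(F/z)'''$ and $f_{\alpha,\beta}=\mathcal L\log Z_{\alpha,\beta}$. Take $p_n=\varrho_nq$ with $\operatorname{Im}q>\kappa|\operatorname{Re}q|$. Then $N(p_n)\asymp\varrho_n$, and (7) dominates the rescaled kernels by $C|z|^{-1}e^{-c|z|}$. Note that $\log Z_{\alpha,\beta}(-z)=(\alpha+\beta)z+\log Z_{\beta,\alpha}(z)$. Lemma 4(iii) and (8) therefore give

$$
\Phi_+(f_{\alpha,\beta})=\Phi_-(f_{\beta,\alpha}) \tag{10}
$$

for all $(\alpha,\beta)$ in an open cone.

We now move to the real axis. For a centred Gaussian density $G$, put

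$$
\Phi^G_\pm(f)=\int G(x)\,\Phi_\pm\big(e^{2x}f(e^x\,\cdot)\big)\,dx .
$$

These functionals also satisfy (10), because $e^{2x}f_{\alpha,\beta}(e^xz)=e^xf_{e^x\alpha,e^x\beta}(z)$. Suppose $f$ is holomorphic and integrable on $\mathcal S$ and $z^2f$ is bounded. Shifting the contour in $x$ gives

$$
\Phi_\pm^G(f)=\int_0^\infty tf(t)\,\psi_\pm(t)\,dt,\qquad\psi_\pm(t)=\int_{\mathcal S}\varphi_\pm(z)\,z^{-2}\,G(\log t-\log z)\,d^2z. \tag{11}
$$

The functions $\psi_\pm$ are bounded.

For all $\alpha,\beta>0$ and real $t>0$, we have $|tf_{\alpha,\beta}(t)|\le Ce^{-\alpha t/2}$ with an absolute constant. A similar bound holds for nearby complex $(\alpha,\beta)$, because $Z_{\alpha,\beta}(t)$ stays away from zero as in Lemma 1. In the form (11), both sides of (10) are thus real-analytic on $(0,\infty)^2$, and so they agree there.

Let $\beta\to\infty$. The right side tends to zero, which leaves

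$$
\int_0^\infty t\,\mathcal L\log(1+e^{-\alpha t})\,\psi_+(t)\,dt=0\qquad\text{for all }\alpha>0 .
$$

Put $M(\alpha)=\int_0^\infty t\,\mathcal L(e^{-\alpha t})\,\psi_+(t)\,dt$, so that $|M(\alpha)|\le C/\alpha$. Expanding the logarithm gives $\sum_n(-1)^{n-1}M(n\alpha)/n=0$. Hence

$$
\sup_\alpha\alpha|M(\alpha)|\le\big(\tfrac{\pi^2}6-1\big)\sup_\alpha\alpha|M(\alpha)|,
$$

and $M\equiv0$. Since $M'(\alpha)=\alpha^3\int_0^\infty e^{-\alpha t}t^4\psi_+(t)\,dt$, we get $\psi_+=0$. Symmetrically, $\psi_-=0$.

The Riemann map of a sector is a Möbius function of a power of $z$, so $z^2e$ is bounded. After reflection if necessary, (11) gives $\Phi_\pm^G(e)=0$. Letting the variance of $G$ tend to zero gives $\Phi_\pm(e)=0$, which again contradicts (9). ∎

## E Proof of non-identifiability (Theorem 2)

*Step 1 (a holomorphic family of dependences).* Fix a disc $D$ of positive radius and a subspace $\mathcal E$ as in Proposition 2. For $s\in\mathbb C$ and $m\in L^1(\Sigma)$, define

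$$
\mathcal R_sm=\sum_{n\ge1}\frac{(is)^{n-1}}{n!}\int_\Sigma m(p)\,k_{p,n}\,d^2p=\sum_{j\ge0}s^j\mathcal R^{(j)}m .
$$

Then $\mathcal R^{(0)}=\mathcal R$ and $\|\mathcal R^{(j)}\|\le C/j!$.

Take any $f\in L^1(D)$. By Proposition 2, it extends to some $m^{(0)}\in L^1(\Sigma)$ with $\mathcal Rm^{(0)}\in\mathcal E$. Using the open mapping theorem, choose $m^{(j)}\in L^1(\Sigma\setminus D)$ for $j\ge1$ so that

$$
\sum_{l=0}^j\mathcal R^{(l)}m^{(j-l)}\in\mathcal E,\qquad\|m^{(j)}\|\le C\sum_{l<j}\|m^{(l)}\| .
$$

The norms grow at most geometrically. So $m_s=\sum_js^jm^{(j)}$ converges on a disc $|s|<s_0$. It equals $f$ on $D$ and satisfies $\mathcal R_sm_s\in\mathcal E$.

Do this for $\dim\mathcal E+2$ linearly independent functions $f$. On a linear combination of the resulting families, impose

$$
\mathcal R_sm_s=0,\qquad\int_\Sigma\frac{m_s(p)}{N(p)}\,e^{ish_p(0)}\,d^2p=0 .
$$

These are $\dim\mathcal E+1$ homogeneous linear equations with coefficients holomorphic in $s$. Solving over the meromorphic functions and clearing denominators gives a holomorphic solution that is not identically zero. The resulting family $m_s$ is not identically zero either, as its restriction to $D$ shows.

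Let $F_s(v)=\int_\Sigma m_sN^{-1}e^{ish_p(v)}\,d^2p$. It satisfies $v^3F_s'''=is\,\mathcal R_sm_s=0$, so it is a polynomial. It is bounded on $\mathbb R$ and vanishes at $0$, so it is zero. Since $U_p(v)>0$ for $v>-\log3$, we obtain

$$
\int_\Sigma\frac{m_s(p)}{N(p)}\,U_p(v)^{is}\,d^2p=0\qquad(v>-\log3,\ |s|<s_0). \tag{12}
$$

*Step 2 (four classes).* Choose a non-zero $\chi\in C_c^\infty(-s_0,s_0)$, and define on $\mathbb R\times\Sigma$

$$
\nu(x,p)=\frac1{N(p)}\int\chi(s)\,e^{isx}\,m_s(p)\,ds .
$$

Two integrations by parts give $\|\nu(x,\cdot)\|_{L^1(\Sigma)}\le C(1+|x|)^{-2}$, so $\nu$ is integrable. Its Fourier transform in $x$ is $2\pi\chi(s)m_s/N$, which is not identically zero.

Fix $v>-\log3$. By (12), the image of $\nu$ under $(x,p)\mapsto x-\log U_p(v)$ has zero Fourier transform, so it is zero. Transport $\nu$ to gap vectors by the diffeomorphism

$$
(x,p)\mapsto e^x(1,\,1+\alpha,\,1+\alpha+\beta).
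$$

By (1), its image under $g_t$ vanishes for every $t>0$.

The real or the imaginary part of $\nu$ is a non-zero signed density with the same property. Its positive and negative parts have equal mass. Normalising them gives $\nu_+$ and $\nu_-$.

*Step 3 (location, and more classes).* Suppose the prescribed gap vector has three entries equal to $a_0$. Draw a triple $A$ from $\nu_\pm$ and replace it by $(a_0+\epsilon A_j)_{j\le3}$. Append $K-4$ further gaps, independent of the triple. Give them an absolutely continuous law supported close to the remaining entries, with every coordinate bounded away from $a_0$. Then sort.

The new value of $g_t$ is $e^{-ta_0}g_{\epsilon t}(A)$ plus an independent term, so its law is the same for both signs. As $\epsilon\to0$, with probability tending to one the vector lies in the prescribed neighbourhood and the triple consists of the three entries nearest to $a_0$. The total variation distance between the two laws therefore tends to $1$. Subtracting their common part and renormalising makes them mutually singular. For small $\epsilon$, this preserves all the other required properties. ∎
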